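\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tb}{\overline{\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\title{The Critical Condition Number of Scalar-Gain Algorithms for
Optimization Problems with Equality and Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

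\begin{abstract}
Many optimization problems in control require every iterate to be feasible.
Time-varying scalar gains have been proposed to make high-order tuners meet
this requirement without projection. We determine the limits of this approach
for smooth strongly convex losses whose unconstrained minimizer lies in a
closed convex feasible set. We consider all algorithms that remain feasible
and move from an initial affine set along the span of past gradients, and show
that they have a critical condition number. Above it, a single loss keeps all
of them away from the minimizer forever. Below it, a new high-order tuner
converges at an accelerated linear rate. For a box with one interior starting
point and an interior minimizer, the critical value has a closed form. Near
the critical value, the complexity of the tuner is optimal up to a constant
factor on a family of problems with linear equality and box constraints and a
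high-dimensional initial set. A planar example shows that the convergence
theorem previously stated for scalar gains does not hold.
\end{abstract}

\section{Introduction}
High Order Tuners (HT) are momentum-based update laws that originate in
adaptive control~\cite{Morse}. They are closely related to Nesterov's
accelerated method~\cite{Nesterov}, remain stable under time-varying
regressors~\cite{Gaudio}, and were analyzed for smooth convex losses
in~\cite{Moreu}. Equality constraints were brought into this framework
in~\cite{CDC} by variable reduction. The reduced loss may be convex only on
part of the parameter space, so the iterates must be kept there at all times.
For this purpose, Parashar, Srivastava and Annaswamy~\cite{PSA} proposed a
mechanism that avoids projection. Each gradient step is multiplied by a
time-varying scalar gain, chosen so that the iterate remains in a box
containing the minimizer. Their Theorem~III.3 asserts convergence for every
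smooth convex loss, without a rate. In this paper, we ask what this mechanism
can achieve when the gains are chosen in the best possible way.

Acceleration with feasible iterates is possible if one projects onto the whole
feasible set~\cite{AT},~\cite{Tseng}. Alternatives to projection and their
limits have been studied for gauge oracles~\cite{LG} and linear minimization
oracles~\cite{GL}. All of these operations supply directions other than
gradients, which scalar gains do not. It has long been known that a particular
feasible direction method can jam at a nonoptimal point~\cite{Wolfe}, but such
an example leaves open whether another rule succeeds. The classical lower
bound~\cite[Theorem 2.1.13]{Nesterov} covers all methods that move in the span
of past gradients, but it only limits their linear rate. We are not aware of
an earlier characterization of when such methods can be both feasible and
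convergent.

We first define a geometric quantity $\kappa_\star$, which depends on the
feasible set, the initial data and the unconstrained minimizer, assumed to be
feasible. For each condition number $\kappa>\kappa_\star$, we construct one
loss on which every feasible scalar-gain algorithm fails, even with unlimited
memory and gains of either sign. We compute $\kappa_\star$ for a box with one
interior starting point and an interior minimizer. We then show that the
threshold is exact. For $\kappa<\kappa_\star$, a HT that does not know
$\kappa_\star$ reduces the optimality gap by a factor $\epsilon\le1/4$ with
$O((1-r)^{-1}\log(1/\epsilon))$ gradients, where
\begin{equation}\label{eq:r}
 r=\frac{\tau(\kappa)}{\tau(\kappa_\star)},\quad
 \tau(\kappa)=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1},\quad \tau(\infty)=1 .
\end{equation}
For $r\ge1/2$, a lower bound of the same order holds in the worst case over
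all dimensions, feasible sets and initial affine sets with the given
$\kappa_\star$. Our lower bounds concern scalar gains only. They do not apply
to algorithms that clip each coordinate separately.

The paper is organized in five sections. Section II defines the class of
algorithms and proves failure above $\kappa_\star$. Section III presents the
new HT (Algorithm 1), its rate and the matching lower bound. Section IV gives
explicit examples, including a counterexample
to~\cite[Theorem III.3]{PSA}. Section V lists the questions that remain.

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $P_C$ is the projection onto a closed
convex set $C$. The affine hull of a set is denoted by $\aff$. For an affine
set $S$, $\vec S=S-S$ is the parallel linear subspace. For $t>0$, the convex
function $\varphi_t:\real\to\real$ is defined by $\varphi_t(0)=0$ and
$\varphi_t'(s)=\min\{s,t\}$.

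\section{Limits of Scalar Gains in Constrained Convex Optimization}
Let $\Omega\subseteq\real^m$ be closed and convex, and fix
$\theta^*\in\Omega$. We study the problem
\begin{equation}\label{eq:problem}
 \begin{aligned}
  \min\ & l(\theta)\\
  \text{s.t.}\enspace & \theta\in\Omega .
 \end{aligned}
\end{equation}
For $0\le\mu<L$, let $\F$ be the class of $\mu$-strongly convex functions
$l:\real^m\to\real$ with $L$-Lipschitz gradient and $\nabla l(\theta^*)=0$.
Its condition number is $\kappa=L/\mu\in(1,\infty]$. We normalize
$l(\theta^*)=0$ throughout.

\subsection{High Order Tuner with scalar gains}
When $\Omega$ is a box, the HT in~\cite[Algorithm 2]{PSA} reads
\begin{equation}\label{eq:old}
 \begin{aligned}
  \tb_k&=\theta_k-\gamma\beta a_k\nabla l(\theta_k)/\N_k,\\
  \theta_{k+1}&=\tb_k-\beta(\tb_k-\nu_k),\\
  \nu_{k+1}&=\nu_k-\gamma b_{k+1}\nabla l(\theta_{k+1})/\N_k .
 \end{aligned}
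\end{equation}
Here $\gamma>0$, $0<\beta\le1$, $\N_k>0$ is a scalar normalization, and the
scalars $a_k,b_{k+1}$ are selected to preserve feasibility.

To cover every selection rule, fix $\theta_0\in\Omega$ and an affine set
$A\ni\theta_0$, which we call the \emph{initial set}. An algorithm is a
\emph{feasible scalar-gain (FSG) algorithm} if the points $\theta_k$ at which
it evaluates the gradient satisfy $\theta_k\in\Rc_k$, where
\begin{equation}\label{eq:fsg}
 \Rc_k=\Omega\cap\big(A+\spn\{\nabla l(\theta_j):0\le j<k\}\big),
\end{equation}
and its output after $k$ evaluations also lies in $\Rc_k$. The coefficients in
the span are unrestricted. In our lower bounds they may be random, or chosen
with full knowledge of $l$.

Every feasible run of~\eqref{eq:old} is of this form with
$A=\aff\{\theta_0,\nu_0\}$. The basic case is $A=\{\theta_0\}$. A larger $A$
accounts for additional starting points, or for fixed directions along which
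the algorithm restores equality constraints.

For an affine set $S\supseteq A$, write $p_S=P_S(\theta^*)$ and
$z_S=P_{S\cap\Omega}(\theta^*)$. We define the \emph{critical condition
number} $\kappa_\star\in[1,\infty]$ by
\begin{equation}\label{eq:critical}
 \kappa_\star=\frac{1+q_\star}{1-q_\star},\qquad
 q_\star=\inf_{S}\frac{\|p_S-\theta^*\|}{\|z_S-\theta^*\|}.
\end{equation}
The infimum runs over affine sets $S\supseteq A$ with $\theta^*\notin S$, and
$q_\star=1$ if there are none. The value $\kappa_\star$ depends only on
$(\Omega,A,\theta^*)$.

\begin{theorem}\label{thm:trap}
\longthmtitle{Failure of all FSG algorithms above the critical condition
number}
Let $\mu>0$. Assume that $\kappa>\kappa_\star$, or that $\kappa=\kappa_\star$
and the infimum in~\eqref{eq:critical} is attained. Then there exist $l\in\F$
and $D>0$ such that, for every FSG algorithm, every $k$ and every
$\theta\in\Rc_k$,
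\[
 \|\theta-\theta^*\|\ge D,\qquad l(\theta)\ge\mu D^2/2 .
\]
\end{theorem}
\begin{proof}
Translate so that $\theta^*=0$. By assumption there is an affine set
$S\supseteq A$ for which $p=p_S$ and $z=z_S$ satisfy
\[
 0<\rho:=\frac{\|p\|}{\|z\|}\le\frac{\kappa-1}{\kappa+1}<1 .
\]
For $\theta\in S\cap\Omega$, the optimality conditions of the two projections
give
\begin{equation}\label{eq:proj}
 p^T\theta=\|p\|^2,\qquad z^T\theta\ge\|z\|^2 .
\end{equation}
Set $v=z/\|z\|-p/\|p\|$ and $t=\|z\|-\|p\|>0$, and define
\begin{equation}\label{eq:traploss}
 l(\theta)=\frac{\mu}{2}\|\theta\|^2
 +\frac{\mu\|p\|\|z\|}{t^2}\,\varphi_t(v^T\theta).
\end{equation}
This function is $\mu$-strongly convex, and $\nabla l(0)=0$. Since
$p^Tz=\|p\|^2$, we have $\|v\|^2=2(1-\rho)$. Hence $\nabla l$ is Lipschitz
with constant
\[
 \mu+\frac{\mu\rho}{(1-\rho)^2}\cdot2(1-\rho)=\mu\frac{1+\rho}{1-\rho}\le L,
\]
and $l\in\F$.

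Now let $\theta\in S\cap\Omega$. By~\eqref{eq:proj}, $v^T\theta\ge t$, so
\[
 \nabla l(\theta)=\mu\theta+\frac{\mu\|p\|\|z\|}{t}\,v .
\]
This vector lies in the orthogonal sum $\real p\oplus\vec S$, since $\theta$,
$z$ and $p$ do. Moreover $p^Tv=-\|p\|t/\|z\|$, and therefore
$p^T\nabla l(\theta)=\mu\|p\|^2-\mu\|p\|^2=0$. Thus
$\nabla l(\theta)\in\vec S$ for all $\theta\in S\cap\Omega$. Induction
in~\eqref{eq:fsg} gives $\Rc_k\subseteq S\cap\Omega$ for all $k$, and the
claim holds with $D=\|z\|$.
\end{proof}

\begin{remark}
Huber-type functions such as $\varphi_t$ are standard in worst-case
analysis~\cite{DT}. Their role here is to make the gradient parallel to $S$ on
the feasible part of $S$. A direction that leaves $S$ can then be found only
at an infeasible point.
\end{remark}

\subsection{Box constraints}
We now evaluate~\eqref{eq:critical} for a box
$I=\prod_{i=1}^m[\theta^i_{min},\theta^i_{max}]$.

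\begin{proposition}\label{prop:box}
\longthmtitle{Critical condition number of a box}
Let $m\ge2$, $\Omega=I$ and $A=\{\theta_0\}$, where $\theta_0$ and $\theta^*$
are interior points at distance $R>0$. For each facet of $I$, let $d_0$ and
$d_*$ be the distances of $\theta_0$ and $\theta^*$ from its hyperplane. Then
\begin{equation}\label{eq:box}
 \tau(\kappa_\star)=\min\bigg\{1,\ \min_{\text{facets}}
 \frac{(\sqrt{d_0}+\sqrt{d_*})^2}{R+\sqrt{R^2-(d_0-d_*)^2}}\bigg\}.
\end{equation}
If $\kappa_\star<\infty$, the infimum in~\eqref{eq:critical} is attained.
\end{proposition}
\begin{proof}
For $z\notin\{\theta_0,\theta^*\}$, let $\alpha(z)\in[0,\pi]$ be the angle
between $z-\theta_0$ and $\theta^*-z$. Put
$\alpha_\star=\min\{\pi/2,\min_{z\in\partial I}\alpha(z)\}$.

\emph{Step 1: reduction to an angle.}
If the ratio in~\eqref{eq:critical} is less than one for some $S$, then
$p_S\notin I$. Replace $S$ by the line through $\theta_0$ and $p_S$. This
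preserves the numerator and does not decrease the denominator. For this line,
$z_S$ is the point where the segment $[\theta_0,p_S]$ leaves $I$. Hence
$\alpha(z_S)<\pi/2$ and the ratio equals $\sin\alpha(z_S)$.

Conversely, let $z\in\partial I$ with $\alpha(z)<\pi/2$, and let $S$ be the
line through $\theta_0$ and $z$. Then $p_S$ lies beyond $z$. All points beyond
$z$ are outside $I$, because $\theta_0$ is interior. Thus $\theta^*\notin S$,
$z_S=z$, and the ratio is $\sin\alpha(z)$. This proves
$q_\star=\sin\alpha_\star$ and the attainment claim. From the identity
\begin{equation}\label{eq:qtau}
 \frac{\kappa-1}{\kappa+1}=\frac{2\tau(\kappa)}{1+\tau(\kappa)^2}
\end{equation}
we obtain $\tau(\kappa_\star)=\tan(\alpha_\star/2)$.

The angle $\alpha$ is nondecreasing along rays from $\theta_0$. We may
therefore replace $\partial I$ in the definition of $\alpha_\star$ by the
union of the facet hyperplanes. Fix one of them, $H$, with outer unit normal
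$e$. Minimizing $\alpha$ on $H$ is a version of the classical angle problem of
Regiomontanus.

\emph{Step 2: a lower bound on $H$.}
Let $M=(\theta_0+\theta^*)/2$, $a=(\theta^*-\theta_0)/R$ and
$h=\sqrt{R^2-(d_0-d_*)^2}$. Choose a unit vector $u\perp a$ with
$Re=(d_0-d_*)a+hu$. Note that $z\in H$ if and only if
$2e^T(z-M)=d_0+d_*$. Let $y(z)\ge u^T(z-M)$ be the distance from $z$ to the
line through $\theta_0$ and $\theta^*$. The inner product and area formulas
give
\begin{align*}
 \|z-\theta_0\|\|\theta^*-z\|\cos\alpha(z)&=R^2/4-\|z-M\|^2,\\
 \|z-\theta_0\|\|\theta^*-z\|\sin\alpha(z)&=R\,y(z).
\end{align*}
On $H$ we have $\alpha>0$. Suppose that $z\in H$ has
$t=\tan(\alpha(z)/2)<1$, and let $c=\cot\alpha(z)=(1-t^2)/(2t)>0$. Then
\begin{equation}\label{eq:arc}
 \|z-M\|^2+Rc\,y(z)=R^2/4,
\end{equation}
which implies $\|2(z-M)+Rcu\|\le R\sqrt{1+c^2}$. Taking the inner product with
$e$ yields $d_0+d_*+ch\le R\sqrt{1+c^2}$, that is,
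\[
 Q(t):=(R+h)t^2-2(d_0+d_*)t+R-h\ge0 .
\]
The roots of $Q$ are $t_\pm=(\sqrt{d_0}\pm\sqrt{d_*})^2/(R+h)$. Since
$d_0,d_*>0$ and $|d_0-d_*|\le R$, we have $t_-<\min\{1,t_+\}$. So on $H$ the
function $\tan(\alpha/2)$ omits the nonempty interval
$(t_-,\min\{1,t_+\})$. As $H$ is connected and unbounded, and $\alpha\to\pi$
at infinity, it follows that $\tan(\alpha/2)\ge\min\{1,t_+\}$ on $H$.

\emph{Step 3: equality.}
Suppose $t_+<1$. Put $c=(1-t_+^2)/(2t_+)$ and
\[
 z=M+\tfrac R2\big(\sqrt{1+c^2}\,e-cu\big).
\]
Then $z\in H$ because $Q(t_+)=0$. Using $(R+h)t_+t_-=R-h$, we find
$u^T(z-M)=(R+h)(t_+-t_-)/4>0$. This number equals $y(z)$, because
$z-M\in\spn\{a,u\}$. Hence~\eqref{eq:arc} holds, $\cot\alpha(z)=c$, and
$\tan(\alpha(z)/2)=t_+$.
\end{proof}

\begin{remark}\label{rem:box}
Let $W$ be the shortest side of $I$. One of the two facets that are $W$ apart
has $d_0+d_*\le W$, so~\eqref{eq:box} gives $\tau(\kappa_\star)\le2W/R$. In a
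unit cube with $R$ of order $\sqrt m$, this means
$\kappa_\star=1+O(m^{-1/2})$. At the other extreme, $t_+\ge1$ is equivalent to
$Q(1)\le0$. Thus $\kappa_\star=\infty$ if and only if $R\le d_0+d_*$ for all
facets, that is, $I$ contains the ball with diameter $[\theta_0,\theta^*]$.
\end{remark}

\subsection{Nonnegative gains}
The loss~\eqref{eq:traploss} relies on an exact alignment of gradients. For
nonnegative gains no alignment is needed. The next result applies
to~\eqref{eq:old} with $\nu_0=\theta_0$ and $a_k,b_{k+1}\ge0$.

\begin{proposition}\label{prop:cone}
\longthmtitle{A sufficient condition for failure with nonnegative gains}
Let $\nabla l$ be $L$-Lipschitz on $I$ and $g_0=\nabla l(\theta_0)$. Suppose
that a facet with outer unit normal $e$, at distance $d_0$ from $\theta_0$,
satisfies
\begin{equation}\label{eq:cone}
 s:=-e^Tg_0>0,\qquad s^2>6Ld_0\|g_0\| .
\end{equation}
If, for all $k$, $\theta_k\in I$ and $\theta_0-\theta_k$ is a nonnegative
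combination of $\{\nabla l(\theta_j)\}_{j<k}$, then
$\|\nabla l(\theta_k)\|\ge s/2$ for all $k$.
\end{proposition}
\begin{proof}
Let $B$ be the closed ball with center $g_0$ and radius $s/2$. Every $g\in B$
satisfies $-e^Tg\ge s/2$ and $\|g\|\le\frac32\|g_0\|$. We show by induction
that $\nabla l(\theta_k)\in B$, which is clear for $k=0$. If all earlier
gradients lie in $B$, then $\theta_k=\theta_0-\lambda g$ with $\lambda\ge0$
and $g\in B$. Feasibility forces $\lambda s/2\le d_0$. Therefore
$\|\nabla l(\theta_k)-g_0\|\le3Ld_0\|g_0\|/s<s/2$.
\end{proof}

Since the inequalities in~\eqref{eq:cone} are strict, this failure persists
under small changes of $\theta_0$, $g_0$ and $L$.

\section{Accelerated Convergence below the Critical Condition Number}
We now show that Theorem~\ref{thm:trap} is sharp. In this section we translate
so that $\theta^*=0$. For $l\in\F$ and $g=\nabla l(\theta)$, we use the
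standard inequalities~\cite[Theorems 2.1.5 and 2.1.12]{Nesterov}
\begin{align}
 \|g\|^2&\le L\,g^T\theta,\label{eq:coco}\\
 \|g\|^2+\mu L\|\theta\|^2&\le(L+\mu)\,g^T\theta .\label{eq:sector}
\end{align}
Assume that $\kappa<\kappa_\star$ or $\kappa_\star=\infty$. Define
$\sigma\in(0,1]$ by $\sigma=1$ if $\kappa_\star=\infty$, and otherwise by
\begin{equation}\label{eq:sigma}
 \sigma=1-\frac{c(\kappa_\star)}{c(\kappa)},\quad
 c(\kappa)=\frac{2\sqrt\kappa}{\kappa-1}=\frac{1-\tau(\kappa)^2}{2\tau(\kappa)} .
\end{equation}

The usual analysis of a projected method requires $\theta^*$ to belong to the
set onto which one projects. An FSG algorithm has access only to sections
$S\cap\Omega$, which in general miss $\theta^*$. The following proposition
bounds the resulting error.

\begin{proposition}\label{prop:section}
\longthmtitle{Error due to an affine section}
Let $l\in\F$, with $\kappa<\kappa_\star$ or $\kappa_\star=\infty$. Let
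$S\supseteq A$ be affine, $\theta\in S\cap\Omega$ and
$g=\nabla l(\theta)\in\vec S$. Then
\begin{equation}\label{eq:section}
 \|g\|\,\|z_S-p_S\|\le(1-\sigma)\,g^T\theta .
\end{equation}
\end{proposition}
\begin{proof}
If $0\in S$ or $\kappa_\star=\infty$, then $z_S=p_S$ and the claim follows
from $g^T\theta\ge0$. The case $g=0$ is trivial. In the remaining case,
$\|z_S\|^2=\|p_S\|^2+\|z_S-p_S\|^2$ and~\eqref{eq:critical} give
\[
 \|z_S-p_S\|\le\sqrt{q_\star^{-2}-1}\,\|p_S\|=c(\kappa_\star)\|p_S\| .
\]
Let $\xi=g^T\theta/\|g\|\ge0$. Both $g$ and $\theta-p_S$ are orthogonal to
$p_S$, so $\|\theta\|^2\ge\|p_S\|^2+\xi^2$. The left side
of~\eqref{eq:sector} is at least $2\sqrt{\mu L}\|g\|\|\theta\|$. Hence
\[
 (\kappa+1)^2\xi^2\ge4\kappa\|\theta\|^2\ge4\kappa(\|p_S\|^2+\xi^2),
\]
that is, $\xi\ge c(\kappa)\|p_S\|$. The two bounds
imply~\eqref{eq:section}.
\end{proof}

\begin{algorithm}[H]
\caption{HT Optimizer with feasible scalar gains}
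\label{alg:new}
\begin{algorithmic}[1]
\STATE \textbf{Input} $\theta_0\in\Omega\cap A$, constant $L$, gains
$\beta_k\in(0,1]$
\STATE $\tb_0=\nu_0=\theta_0$ and $\gamma_k=1/(2L\beta_k)$
\FOR{$k=0,1,2,\ldots$}
\STATE $\theta_k=\tb_k-\beta_k(\tb_k-\nu_k)$ and $g_k=\nabla l(\theta_k)$
\STATE $S_k=\aff(A\cup\{\tb_k,\nu_k\})+\real g_k$
\STATE $\nu_{k+1}=P_{S_k\cap\Omega}(\nu_k-\gamma_kg_k)$
\STATE $\tb_{k+1}=\theta_k+\beta_k(\nu_{k+1}-\nu_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $A=\{\theta_0\}$, \textbf{Step-6} of Algorithm~\ref{alg:new} selects
three scalar gains in
\[
 \nu_{k+1}=\nu_k-b_kg_k-b_k'(\nu_k-\tb_k)-b_k''(\nu_k-\theta_0).
\]
For a box, this is a quadratic program in three variables. The last term has
the form of the leakage used in robust adaptive control~\cite{IK}, and the
direction to the starting point also appears in unconstrained subspace
methods~\cite{NZ}. If $\nu_k-\gamma_kg_k$ is feasible, the step is that of the
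unconstrained HT, up to indexing and normalization. If $S_k$ is replaced by
$\real^m$, one obtains the Euclidean form of the scheme of Auslander and
Teboulle~\cite{AT},~\cite{Tseng}. Our proof follows their analysis up
to~\eqref{eq:master}. The new part is the bound on $E(0)$ that comes after it.

\begin{proposition}\label{prop:step}
\longthmtitle{Feasibility and one-step inequalities}
Algorithm~\ref{alg:new} is an FSG algorithm, with
$\theta_k,\tb_k,\nu_k\in\Rc_k$. If $l\in\F$, with $\kappa<\kappa_\star$ or
$\kappa_\star=\infty$, then for every $k$ and $\beta=\beta_k$,
\begin{align}
 &(1-\beta+\beta\sigma)\,l(\tb_{k+1})+L\beta^2\|\nu_{k+1}\|^2\nonumber\\
 &\hspace{2.2cm}\le(1-\beta)\,l(\tb_k)+L\beta^2\|\nu_k\|^2,\label{eq:A}\\
 &l(\tb_{k+1})+L\beta^2\|\nu_{k+1}-\tb_k\|^2\nonumber\\
 &\hspace{2.2cm}\le l(\tb_k)+L\beta^2\|\nu_k-\tb_k\|^2 .\label{eq:B}
\end{align}
\end{proposition}
\begin{proof}
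We have $\theta_k=(1-\beta)\tb_k+\beta\nu_k$ and
$\tb_{k+1}=(1-\beta)\tb_k+\beta\nu_{k+1}$. The sets $\Rc_k$ are convex and
nested. If $\tb_k,\nu_k\in\Rc_k$, then
$\nu_k\in S_k\cap\Omega\subseteq\Rc_{k+1}$. The first claim follows by
induction.

Write $g=g_k$, $\gamma=\gamma_k$, $\delta=\nu_{k+1}-\nu_k$ and
$\eta=\nu_k-\gamma g-\nu_{k+1}$. Then $-\gamma g=\eta+\delta$ and
$\eta\in\vec S_k$. By \textbf{Step-6},
\begin{equation}\label{eq:normal}
 \eta^T(\zeta-\nu_{k+1})\le0\quad\text{for all }\zeta\in S_k\cap\Omega .
\end{equation}
Smoothness, together with
$l(\theta_k)+g^T(\tb_k-\theta_k)\le l(\tb_k)$, gives
\begin{align*}
 l(\tb_{k+1})\le{}&(1-\beta)l(\tb_k)+\tfrac12L\beta^2\|\delta\|^2\\
 &+\beta\big[l(\theta_k)+g^T(\nu_{k+1}-\theta_k)\big].
\end{align*}
For any $\zeta\in\real^m$ we have the identity
\begin{align*}
 2\gamma g^T(\nu_{k+1}-\zeta)={}&\|\nu_k-\zeta\|^2-\|\nu_{k+1}-\zeta\|^2\\
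 &-\|\delta\|^2+2\eta^T(\zeta-\nu_{k+1}).
\end{align*}
Since $\beta/(2\gamma)=L\beta^2$, these two relations yield
\begin{equation}\label{eq:master}
 \begin{split}
 &l(\tb_{k+1})+L\beta^2\|\nu_{k+1}-\zeta\|^2\\
 &\quad\le(1-\beta)l(\tb_k)+L\beta^2\|\nu_k-\zeta\|^2+\beta E(\zeta),
 \end{split}
\end{equation}
where
\[
 E(\zeta)=l(\theta_k)+g^T(\zeta-\theta_k)+\eta^T(\zeta-\nu_{k+1})/\gamma .
\]
By convexity and~\eqref{eq:normal}, $E(\tb_k)\le l(\tb_k)$. This
proves~\eqref{eq:B}.

To prove~\eqref{eq:A}, it suffices to show that
$E(0)\le(1-\sigma)l(\tb_{k+1})$. If $g=0$, then $\eta=\delta=0$ and both sides
vanish. Otherwise, set $\omega=\|\eta\|/(\gamma\|g\|)$. Taking $\zeta=\nu_k$
in~\eqref{eq:normal} gives $\eta^T\delta\ge0$, so $0\le\omega\le1$.

Let $p=p_{S_k}$ and $z=z_{S_k}$. Using $\eta^Tp=0$, then~\eqref{eq:normal}
with $\zeta=z$, and then Proposition~\ref{prop:section}, we get
\begin{align*}
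 -\eta^T\nu_{k+1}&=\eta^T(p-\nu_{k+1})\le\eta^T(p-z)\\
 &\le\gamma\omega(1-\sigma)\,g^T\theta_k .
\end{align*}
Consequently,
\begin{equation}\label{eq:E0}
 \begin{split}
 E(0)\le{}&\sigma\big[l(\theta_k)-g^T\theta_k\big]\\
 &+(1-\sigma)\big[l(\theta_k)-(1-\omega)g^T\theta_k\big].
 \end{split}
\end{equation}
The first bracket is at most $l(0)=0$ by convexity. For the second, we use
convexity, $\eta^T\delta\ge0$, $\beta\gamma=1/(2L)$ and~\eqref{eq:coco}:
\begin{align*}
 l(\theta_k)-l(\tb_{k+1})&\le-\beta g^T\delta
  =\frac\beta\gamma(\eta+\delta)^T\delta\\
 &\le\frac\beta\gamma\big(\|\eta+\delta\|^2-\|\eta\|^2\big)\\
 &=\frac{1-\omega^2}{2L}\|g\|^2\le(1-\omega)\,g^T\theta_k .
\end{align*}
So the second bracket in~\eqref{eq:E0} is at most $l(\tb_{k+1})$, as required.
\end{proof}

We combine~\eqref{eq:A} and~\eqref{eq:B} by adding a multiple of the loss to
the Lyapunov function used for the HT in~\cite{Gaudio},~\cite{Moreu}.

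\begin{theorem}\label{thm:upper}
\longthmtitle{Convergence of the HT algorithm below the critical condition
number}
Let $l\in\F$.
\begin{enumerate}
\item If $\kappa<\kappa_\star$ and $r$ is given by~\eqref{eq:r}, then
Algorithm~\ref{alg:new} with $\beta_k=1/\sqrt{2\kappa}$ satisfies
\begin{equation}\label{eq:upper}
 l(\tb_k)\le2\Big(1+\frac{1-r}{10}\Big)^{-k}l(\theta_0),\quad k\ge0 .
\end{equation}
\item If $\kappa_\star=\infty$, then for any $\mu\ge0$,
Algorithm~\ref{alg:new} with $\beta_k=2/(k+2)$ satisfies
\[
 l(\tb_k)\le\frac{4L\|\theta_0-\theta^*\|^2}{(k+1)^2},\quad k\ge1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), note that $L\beta^2=\mu/2$. Define
\[
 K_k=\tfrac\mu2\|\nu_k-\tb_k\|^2,\quad
 V_k=(2-\beta)l(\tb_k)+\tfrac\mu2\|\nu_k\|^2+K_k .
\]
Since $\nu_{k+1}-\tb_{k+1}=(1-\beta)(\nu_{k+1}-\tb_k)$ and
$(1-\beta)^{-2}\ge1+2\beta$, we have
$\frac\mu2\|\nu_{k+1}-\tb_k\|^2\ge(1+2\beta)K_{k+1}$. Adding~\eqref{eq:A}
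and~\eqref{eq:B}, and using $\sigma\le1$, gives
\[
 V_{k+1}-V_k\le-\beta\sigma\big(l(\tb_{k+1})+2K_{k+1}\big).
\]
On the other hand, $\|\nu_k\|^2\le\frac32\|\tb_k\|^2+3\|\nu_k-\tb_k\|^2$ and
$\frac\mu2\|\tb_k\|^2\le l(\tb_k)$ imply, for all $k$,
\[
 V_k\le\tfrac72l(\tb_k)+4K_k\le\tfrac72\big(l(\tb_k)+2K_k\big).
\]
Therefore $(1+2\beta\sigma/7)V_{k+1}\le V_k$.

Write $\tau=\tau(\kappa)<\tau_\star=\tau(\kappa_\star)$.
From~\eqref{eq:sigma}, $\sigma=(1-r)(1+\tau\tau_\star)/(1-\tau^2)$, and this
also holds when $\tau_\star=1$. As $\kappa^{-1/2}=(1-\tau)/(1+\tau)$,
\[
 \frac{2\beta\sigma}{7}=\frac{\sqrt2}{7}(1-r)\frac{1+\tau\tau_\star}{(1+\tau)^2}
 \ge\frac{\sqrt2}{14}(1-r)\ge\frac{1-r}{10}.
\]
Now~\eqref{eq:upper} follows from $V_0\le(3-\beta)l(\theta_0)$,
$V_k\ge(2-\beta)l(\tb_k)$ and $3-\beta\le2(2-\beta)$.

For (ii), divide~\eqref{eq:A}, with $\sigma=1$, by $\beta_k^2$. Since
$\beta_0=1$ and $(1-\beta_k)/\beta_k^2\le1/\beta_{k-1}^2$ for $k\ge1$, the
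inequalities telescope to $l(\tb_k)/\beta_{k-1}^2\le L\|\theta_0\|^2$.
\end{proof}

\begin{remark}
In the setting of Proposition~\ref{prop:box}, Theorems~\ref{thm:trap}
and~\ref{thm:upper} give a complete answer. For $\mu>0$, some FSG algorithm
minimizes every $l\in\F$ if and only if $\tau(\kappa)$ is smaller than the
right side of~\eqref{eq:box}. For $\mu=0$, the case considered in~\cite{PSA},
such an algorithm exists if and only if the box contains the ball with
diameter $[\theta_0,\theta^*]$.
\end{remark}

\begin{remark}
Convexity outside $\Omega$ is not needed, which matters for losses obtained by
variable reduction. Suppose that $l$ is $C^2$ near $\Omega$, that
$\nabla l(0)=0$, and that its Hessian has eigenvalues in $[\mu,L]$ on
$\Omega$. For $\theta\in\Omega$ we have $\nabla l(\theta)=G\theta$, where $G$
is the average Hessian on $[0,\theta]$. Diagonalizing $G$
gives~\eqref{eq:coco} and~\eqref{eq:sector}. All other inequalities for $l$
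used above involve only points of $\Omega$, so Theorem~\ref{thm:upper} still
holds.
\end{remark}

\subsection{A matching lower bound with equality and box constraints}
The rate~\eqref{eq:upper} deteriorates as $\kappa$ approaches $\kappa_\star$,
because
\[
 1-r=\frac{2(\kappa^{-1/2}-\kappa_\star^{-1/2})}
 {(1+\kappa^{-1/2})(1-\kappa_\star^{-1/2})} .
\]
The next result shows that this cannot be avoided in general.

\begin{theorem}\label{thm:lower}
\longthmtitle{Lower bound below the critical condition number}
Let $\kappa<\bar\kappa\le\infty$, $N\ge1$ and $m=4N$. There exist a set
$\Omega\subset\real^m$ defined by linear equality and box constraints, a point
$\theta_0\ne\theta^*$, an initial set $A$ of dimension $m/2$ and a quadratic
$l\in\F$ such that $\kappa_\star=\bar\kappa$ and, for every FSG algorithm,
\begin{equation}\label{eq:lower}
 l(\theta)\ge\tfrac12r^{2k}\,l(\theta_0)\quad
 \text{for all }\theta\in\Rc_k,\ k\le N .
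\end{equation}
\end{theorem}
\begin{proof}
Let $n=2N$, $\tau=\tau(\kappa)$, $\tau_\star=\tau(\bar\kappa)$ and
$r=\tau/\tau_\star$. Write $\theta=(u,w)\in\real^n\times\real^n$ and
$\Pi\theta=u+\tau_\star w$. Let $w^0=(r,r^2,\ldots,r^n)$, and set
\begin{align*}
 \theta_0&=(\tau_\star w^0,w^0),\qquad A=\theta_0+\ker\Pi,\\
 \Omega&=\{\theta:\ u=\tau_\star w,\ \|\theta\|_\infty\le\|\theta_0\|\}.
\end{align*}

\emph{Step 1: the critical condition number.}
Every affine $S\supseteq A$ satisfies $S=\Pi^{-1}(\Pi S)$. Let
$D=\dist(0,\Pi S)$. The rows of $\Pi$ are orthogonal with norm
$\sqrt{1+\tau_\star^2}$, so $\|p_S\|=D/\sqrt{1+\tau_\star^2}$. On the subspace
$u=\tau_\star w$ we have $\Pi\theta=2\tau_\star w$. Hence the point of least
norm in its intersection with $S$ has norm
$D\sqrt{1+\tau_\star^2}/(2\tau_\star)$. This is at most $\|\theta_0\|$, so the
point satisfies the box constraints and equals $z_S$. Every ratio
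in~\eqref{eq:critical} is thus $2\tau_\star/(1+\tau_\star^2)$. As $0\notin A$,
\eqref{eq:qtau} gives $\kappa_\star=\bar\kappa$.

\emph{Step 2: the loss.}
Let $l=\sum_{i=1}^nl_i$, where
\begin{align*}
 l_i&=\tfrac\mu2(u_i^2+w_i^2)+\tfrac{L-\mu}{4}(u_{i+1}-w_i)^2,\quad i<n,\\
 l_n&=\tfrac\mu2(u_n^2+w_n^2)+\tfrac{L-\mu}{4}(1-\tau)w_n^2 .
\end{align*}
The Hessian is block diagonal. Each pair $(u_{i+1},w_i)$ contributes the
eigenvalues $\mu$ and $L$, and the variables $u_1$ and $w_n$ contribute
eigenvalues in $[\mu,L]$. Thus $l\in\F$. With the convention
$u_{n+1}=\tau w_n$,
\begin{align*}
 \partial l/\partial u_i&=\tfrac{L+\mu}2u_i-\tfrac{L-\mu}2w_{i-1},
 &&2\le i\le n,\\
 \partial l/\partial w_i&=\tfrac{L+\mu}2w_i-\tfrac{L-\mu}2u_{i+1},
 &&1\le i\le n,
\end{align*}
and $\partial l/\partial u_1=\mu u_1$. On $\Omega$ we therefore have
$\Pi\nabla l(\theta)=Tw$ for a tridiagonal matrix $T$. At $\theta_0$,
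$u_{i+1}=\tau r^i$ and $w_{i-1}=\tau_\star r^i/\tau$. So for $2\le i\le n$,
by~\eqref{eq:qtau},
\[
 (Tw^0)_i=\tau_\star r^i\Big[L+\mu-\tfrac{L-\mu}2\big(\tau+\tau^{-1}\big)\Big]=0 .
\]

\emph{Step 3: the reachable points.}
Let $U_k\subseteq\real^n$ be the span of the first $k$ coordinate vectors,
with $U_0=\{0\}$. We claim that $w\in w^0+U_k$ for all $(u,w)\in\Rc_k$. If
this holds for all $j<k$, then Step 2 gives
$\Pi\nabla l(\theta_j)\in Tw^0+TU_j\subseteq U_k$ for $j<k$. Hence
$2\tau_\star(w-w^0)=\Pi(\theta-\theta_0)\in U_k$ for $\theta\in\Rc_k$, which
proves the claim.

Consequently $l_i(\theta)=l_i(\theta_0)$ for $i>k$, and
$l(\theta)\ge\sum_{i>k}l_i(\theta_0)$. There is a constant $C>0$ with
$l_i(\theta_0)=Cr^{2i}$ for $i<n$ and $l_n(\theta_0)\ge Cr^{2n}$, since
$1-\tau\ge(1-\tau)^2$. Thus $l_i(\theta_0)\le r^{-2k}l_{i+k}(\theta_0)$ for
$i\le k\le N$, and
\[
 l(\theta_0)\le(1+r^{-2k})\sum_{i>k}l_i(\theta_0)\le2r^{-2k}\,l(\theta).
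 \qedhere
\]
\end{proof}

\begin{remark}
For $1/2\le r<1$ and $\epsilon\le1/4$, the bounds~\eqref{eq:upper}
and~\eqref{eq:lower} show that $\Theta((1-r)^{-1}\log(1/\epsilon))$ gradients
are necessary and sufficient to reach $l\le\epsilon\,l(\theta_0)$. The
constants are absolute, and the worst case is over all $m$, $\Omega$ and $A$
with the given $\kappa_\star$. The tridiagonal argument is that
of~\cite[Theorem 2.1.13]{Nesterov}, whose factor $\tau(\kappa)^{2k}$ is
recovered when $\kappa_\star=\infty$. Ratios of the form~\eqref{eq:r} are also
familiar from Chebyshev iteration for nonsymmetric operators with spectrum in
an ellipse~\cite{Manteuffel},~\cite{Azizian}. Here the nonsymmetric matrix $T$
arises because the equality constraints are restored along the oblique
subspace $\vec A$.
\end{remark}

\section{Numerical Study}
The following examples are verified by direct calculation, and no simulation
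is involved.

\subsection{A planar example}
Let $I=[-10,10]\times[-1,1]$, $\theta_0=\nu_0=(9,0)$, and, for
$\theta=(x_1,x_2)$,
\begin{equation}\label{eq:planar}
 l(\theta)=\tfrac12(x_1^2+x_2^2)+\varphi_3(x_1+x_2).
\end{equation}
Here $\mu=1$, $L=3$, and the minimizer is the center of the box.
Formula~\eqref{eq:box} gives $\tau(\kappa_\star)=2/9$, so
$\kappa_\star=121/49<3$. The line $x_1-4x_2=9$ meets $I$ in the segment from
$(5,-1)$ to $(10,1/4)$. On this segment $x_1+x_2\ge4$, and
\[
 \nabla l(\theta)=\theta+(3,3)=(3+x_2)\,(4,1)
\]
is parallel to the segment. Every feasible run of~\eqref{eq:old} therefore
remains on it, and $l(\theta_k)\ge l(5,-1)=20.5$ for all $k$. Mollifying
$\varphi_3'$ within $(2,4)$ gives a $C^\infty$ loss with the same gradients on
the segment.

It follows that the feasibility and the convergence asserted
in~\cite[Theorem III.3]{PSA} cannot both hold on this problem, whatever rule
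selects $a_k$ and $b_{k+1}$. Summing the Lyapunov inequality stated there
gives only $\sum_kb_{k+1}l(\theta_{k+1})/\N_k<\infty$, which does not imply
convergence when the gains are summable.

For nonnegative gains, a quadratic suffices. On the same box, take
$l(\theta)=\frac12\|\theta\|^2+\frac12(x_1+x_2)^2$ and
$\theta_0=\nu_0=(9,-0.9)$. For the facet $x_2=-1$ we have $g_0=(17.1,7.2)$,
$s^2=51.84$ and $6Ld_0\|g_0\|<34.2$. Proposition~\ref{prop:cone} gives
$\|\nabla l(\theta_k)\|\ge3.6$ for all $k$.

\subsection{A hard problem for random initial conditions}
The loss in Theorem~\ref{thm:trap} depends on the starting point. In high
dimension, one loss with condition number close to one is hard for most
starting points. Let $I=[-1,1]^m$, $A=\{\theta_0\}$ and $\varepsilon>0$. Write
$\theta=(s,\xi)\in\real\times\real^{m-1}$, let $C$ be the convex cone
$\{s+\|\xi\|\le0\}$, and define
\[
 l(\theta)=\tfrac12\|\theta\|^2+\varepsilon\,\varphi_t(\dist(\theta,C)),
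 \qquad t=3\sqrt2/\varepsilon .
\]
The function $\varphi_t(\dist(\cdot,C))$ is the Moreau envelope of
$t\dist(\cdot,C)$, so it is convex with $1$-Lipschitz gradient. Thus $\mu=1$,
$L=1+\varepsilon$ and $\theta^*=0$. When $\|\xi\|>|s|$, we have
$\dist(\theta,C)=(s+\|\xi\|)/\sqrt2$. Hence
\begin{equation}\label{eq:radial}
 \nabla l(\theta)=\theta+3\,(1,\xi/\|\xi\|)
\end{equation}
whenever $|s|\le1$ and $\|\xi\|\ge1+6/\varepsilon$.

Let $\theta_0=(s_0,\xi_0)\in I$ with $\|\xi_0\|\ge5+12/\varepsilon$. Put
$\hat\theta=-3(1,\xi_0/\|\xi_0\|)$ and consider the line
$\hat\theta+\lambda(\theta_0-\hat\theta)$, $\lambda\in\real$. At a feasible
point of this line, $s\ge-1$ forces $\lambda\ge2/(s_0+3)\ge1/2$. There $\xi$
is a positive multiple of $\xi_0$, with
$\|\xi\|\ge(\|\xi_0\|-3)/2\ge1+6/\varepsilon$. By~\eqref{eq:radial},
$\nabla l(\theta)=\theta-\hat\theta$ is parallel to the line. Every FSG
algorithm thus satisfies
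\[
 \|\theta_k-\theta^*\|\ge(\|\xi_0\|-3)/2\quad\text{for all }k .
\]
If $\theta_0$ is uniform on $I$, then $\|\xi_0\|^2$ has mean $(m-1)/3$. By
Hoeffding's inequality, $\|\xi_0\|^2\ge(m-1)/4$ with probability at least
$1-e^{-(m-1)/72}$. So for $m\ge1+(10+24/\varepsilon)^2$, all FSG algorithms
fail on this loss with at least that probability.

\section{Conclusion and Future Work}
We have identified the condition number at which scalar gains can no longer
provide both anytime feasibility and convergence, for smooth strongly convex
losses whose unconstrained minimizer is feasible. In a high-dimensional box
this value can be arbitrarily close to one. Beyond it, a guarantee requires
directions other than gradients, such as those produced by coordinatewise
clipping. Below it, Algorithm~\ref{alg:new} converges at an accelerated rate,
and three gains per step suffice when there is one starting point.

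Two questions remain. Theorem~\ref{thm:lower} uses an initial set of dimension
$m/2$, and we have not shown that the growth of $(1-r)^{-1}$ near
$\kappa_\star$ is necessary for a single starting point. Our theorems also
leave open the case $\kappa=\kappa_\star<\infty$ when the infimum
in~\eqref{eq:critical} is not attained.

\begin{thebibliography}{99}
\bibitem{Morse} A.~S. Morse, ``High-order parameter tuners for the adaptive
control of linear and nonlinear systems,'' in \emph{Systems, Models and
Feedback: Theory and Applications}, 1992, pp. 339--364.

\bibitem{Nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization},
2nd~ed. Springer, 2018.

\bibitem{Gaudio} J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender,
and T.~E. Gibson, ``Accelerated learning with robustness to adversarial
regressors,'' in \emph{Conf. on Learning for Dynamics and Control}, 2021.

\bibitem{Moreu} J.~M. Moreu and A.~M. Annaswamy, ``A stable high-order tuner
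for general convex functions,'' \emph{IEEE Control Systems Letters}, vol.~6,
pp. 566--571, 2022.

\bibitem{CDC} A.~Parashar, P.~Srivastava, A.~M. Annaswamy, B.~Dey, and
A.~Chakraborty, ``Accelerated algorithms for a class of optimization problems
with constraints,'' in \emph{IEEE Conf. on Decision and Control}, 2022,
pp. 6960--6965.

\bibitem{PSA} A.~Parashar, P.~Srivastava, and A.~M. Annaswamy, ``Accelerated
algorithms for a class of optimization problems with equality and box
constraints,'' arXiv:2305.04433, 2023.

\bibitem{AT} A.~Auslander and M.~Teboulle, ``Interior gradient and proximal
methods for convex and conic optimization,'' \emph{SIAM Journal on
Optimization}, vol.~16, no.~3, pp. 697--725, 2006.

\bibitem{Tseng} P.~Tseng, ``On accelerated proximal gradient methods for
convex-concave optimization,'' manuscript, 2008.

\bibitem{LG} N.~Liu and B.~Grimmer, ``Gauges and accelerated optimization over
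smooth and/or strongly convex sets,'' arXiv:2303.05037, 2023.

\bibitem{GL} B.~Grimmer and N.~Liu, ``Lower bounds for linear minimization
oracle methods optimizing over strongly convex sets,'' arXiv:2602.22608, 2026.

\bibitem{Wolfe} P.~Wolfe, ``On the convergence of gradient methods under
constraint,'' \emph{IBM Journal of Research and Development}, vol.~16, no.~4,
pp. 407--411, 1972.

\bibitem{DT} Y.~Drori and M.~Teboulle, ``Performance of first-order methods
for smooth convex minimization: a novel approach,'' \emph{Mathematical
Programming}, vol. 145, pp. 451--482, 2014.

\bibitem{IK} P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and
improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20,
no.~5, pp. 583--594, 1984.

\bibitem{NZ} G.~Narkiss and M.~Zibulevsky, ``Sequential subspace optimization
method for large-scale unconstrained problems,'' Technion, Tech. Rep. CCIT
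559, 2005.

\bibitem{Manteuffel} T.~A. Manteuffel, ``The Tchebychev iteration for
nonsymmetric linear systems,'' \emph{Numerische Mathematik}, vol.~28,
pp. 307--327, 1977.

\bibitem{Azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and
G.~Gidel, ``Accelerating smooth games by manipulating spectral shapes,'' in
\emph{Int. Conf. on Artificial Intelligence and Statistics}, 2020.
\end{thebibliography}
\end{document}
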